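# How Hard Are Semidefinite Relaxations of Min-Sum Labeling Problems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Průša and Werner showed that the LP relaxation of the Potts min-sum problem is about as hard as general linear programming. We answer the corresponding question for semidefinite relaxations. Exact feasibility of an arbitrary semidefinite program reduces in nearly linear time to the Goemans–Williamson relaxation of max-cut, and also to the basic semidefinite relaxation of the Potts problem with 3 labels. No boundedness or regularity is assumed. Under polynomial-time reductions, the max-cut relaxation stays this hard on planar graphs, where max-cut itself is easy. On general graphs, it stays this hard under every tightening up to a polynomially high level of the Lasserre hierarchy. We deduce a dichotomy for all finite sets of finite-valued cost functions: either the LP relaxation is exact, or every sufficiently high level is equivalent to general semidefinite feasibility. If arbitrary unary costs are allowed, this holds for every level.

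**Keywords:** discrete energy minimization, valued constraint satisfaction, semidefinite programming, Lasserre hierarchy, max-cut, Potts model.

## 1 Introduction

The *min-sum problem* asks to minimize a sum of functions, each depending on a few discrete variables. When its LP relaxation is too weak, a standard remedy is to add a semidefinite constraint. This gives the Goemans–Williamson relaxation of max-cut [4], the basic semidefinite relaxation of a general min-sum problem [19], and the Lasserre hierarchy [10]. General solvers for semidefinite programs (SDPs) scale poorly, so much work has gone into algorithms that exploit the simple form of these relaxations, e.g., [2,12].

For LP relaxations, the limits of such efforts are known. Průša and Werner reduced linear programming to the LP relaxation of the pairwise min-sum problem [15], then of the attractive Potts problem [16,17], and then of several other problems [18]. Similar results hold for two-commodity flow [3] and for structured linear systems [9]. The pairwise problem with 2 labels is an exception: it is NP-hard, but its LP relaxation reduces to max-flow.

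Does any NP-hard min-sum problem have a similarly easy *semidefinite* relaxation? More than running time is at stake here. Exact semidefinite feasibility is not known to lie in P, or even in NP [20], and it is at least as hard as comparing numbers given by arithmetic circuits [21]. Its solutions can be doubly exponentially large, and infeasible instances can be arbitrarily close to feasible ones. The max-cut relaxation looks much tamer, since it is compact, strictly feasible, and constrains only the diagonal.

We give three reductions which show that it is no easier. The first (§4) takes nearly linear time and outputs an unweighted graph of maximum degree 4. The second (§5) works simultaneously for all relaxations between the first and the $r$-th level of the hierarchy. This needs a separate idea, because a tighter relaxation may cut off the solutions used by the first reduction. The third (§6) outputs a planar graph. In §7 we combine these constructions to classify all finite sets of finite-valued cost functions (Theorems 9 and 11).

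The plan of gluing small problems whose lower bounds can be attained simultaneously comes from [16]. Describing faces of the set of correlation matrices by linear relations among unit vectors goes back to Laurent and Poljak [11]. Thapper and Živný [23] determined when the Lasserre hierarchy is *exact*, and showed that gadget reductions change the level by a constant factor. Our question is how hard it is to *solve*. We are not aware of earlier published completeness results for these relaxations.

## 2 Min-sum Problem and Its Semidefinite Relaxations

Let $K$ be a finite set of *labels*. A *language* $\Gamma$ is a finite set of functions $f\colon K^d\to\mathbb Q$ of arbitrary arities $d$. By $\Gamma^+$ we denote $\Gamma$ together with all rational unary functions. An instance over $\Gamma$ with *objects* $V$ is
$$\min_{\mathbf x\in K^V}\ \sum_i w_i f_i(\mathbf x_{S_i}),\tag{1}$$
where $f_i\in\Gamma$, the weights $w_i\ge0$ are rational, and the *scopes* $S_i$ are tuples of objects. The *Potts problem* is given by $\Gamma^+$, where $\Gamma$ consists of the function $[\![k\ne\ell]\!]$.

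The *LP relaxation* minimizes the expected cost over distributions on the scopes that agree on single objects. It is *exact* for a language if its value equals (1) on every instance.

Let $\mathcal F_r$ be the linear span of the real functions on $K^V$ that depend on at most $r$ objects. A *pseudoexpectation of level $r$* is a linear functional $\mathsf E$ on the functions on $K^V$ such that
$$\mathsf E\,1=1,\tag{2a}$$
$$\mathsf E\,q\ge0\quad\text{for every } q\ge0 \text{ that depends on a single scope},\tag{2b}$$
$$\mathsf E\,p^2\ge0\quad\text{for every }p\in\mathcal F_r.\tag{2c}$$
Let $\mathrm{SDP}_r$ be the least value of such an $\mathsf E$ on the objective of (1). Only the pseudomarginals on scopes and on sets of at most $2r$ objects matter. For fixed $r$ this is therefore an SDP of polynomial size with a compact feasible set. The values $\mathrm{SDP}_r$ are non-decreasing in $r$ and lie between the LP value and (1). For pairwise problems, level 1 is the basic semidefinite relaxation.

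The *cut problem* on a weighted graph $G$ has $K=\{-1,1\}$ and the cost $[\![x_i=x_j]\!]=(1+x_ix_j)/2$ on each edge. Here
$$\mathrm{SDP}_1(G)=\min\sum_{\{i,j\}\in E}w_{ij}\,\frac{1+v_i\cdot v_j}{2},\tag{3}$$
where the $v_i$ range over unit vectors of arbitrary dimension. Indeed, $(\mathsf E\,x_ix_j)$ is a Gram matrix of unit vectors. Conversely, $\mathsf E\,x_i=0$ and $\mathsf E\,x_ix_j=v_i\cdot v_j$ satisfy (2). The total weight minus (3) is the Goemans–Williamson bound.

## 3 Summary of Results

Solutions of SDPs may be irrational, so we work with decision problems.

**Problem:** SemiFeas
**Instance:** Symmetric matrices $\mathbf A_1,\dots,\mathbf A_m\in\mathbb Z^{n\times n}$ with $n\ge2$, and $\mathbf b\in\mathbb Z^m$.
**Solution:** Decide whether $P=\{\mathbf X\succeq0\mid\langle \mathbf A_i,\mathbf X\rangle=b_i,\ i=1,\dots,m\}$ is non-empty.

**Problem:** MinSum$(\Gamma)$-SDP$_r$
**Instance:** An instance (1) over $\Gamma$ and $t\in\mathbb Q$.
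**Solution:** Decide whether $\mathrm{SDP}_r\le t$.

For the cut problem we write Cut-SDP$_r$. A problem is *SDP-hard* if SemiFeas reduces to it in polynomial time, and *SDP-complete* if it also reduces to SemiFeas. For fixed $\Gamma$ and $r$, the latter reduction is immediate from §2, so we only ever prove hardness.

**Instance Sizes.** The size $L$ of a SemiFeas instance is $n+m$ plus the total bit length of its non-zero coefficients. As in [16], this measure covers sparse inputs. Operations on indices of $\mathcal O(\log L)$ bits take unit time.

**Existing Results.** We use the following three theorems.

**Theorem 1** (Porkolab, Khachiyan [14]). *If $P\neq\emptyset$, then some $\mathbf X\in P$ satisfies $\log\|\mathbf X\|\le L\,n^{\mathcal O(m)}$.*

**Theorem 2** (Grigoriev [5]). *Let $M\ge2d+2$ and let $\rho\in[d,M-d]$ be real. Define a linear functional on the functions of $\mathbf z\in\{0,1\}^M$ by*
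$$\mathsf B\prod_{l\in S}z_l=\prod_{j=0}^{|S|-1}\frac{\rho-j}{M-j}.$$
*Then $\mathsf B\,p^2\ge0$ for every polynomial $p$ of degree at most $d$.*

A language is a *core* if every probability distribution $\omega$ on maps $\pi\colon K\to K$ that satisfies
$$\sum_\pi\omega_\pi f(\pi\circ\mathbf x)\le f(\mathbf x)\qquad\text{for all } f\in\Gamma \text{ and all }\mathbf x\tag{4}$$
is supported on permutations.

**Theorem 3.** (a) (Kolmogorov, Thapper, Živný [7]) *If commutative operations $\sqcap,\sqcup$ on $K$ satisfy $f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)\le f(\mathbf x)+f(\mathbf y)$ for all cost functions $f$, then the LP relaxation is exact.*

(b) (Thapper, Živný [22]) *Let $\Gamma$ be a core for which the LP relaxation is not exact. By fixing some arguments of an instance over $\Gamma$ to labels, and minimizing over all objects but two, one can obtain a function $h$ whose minimizers are exactly $(a,b)$ and $(b,a)$ for some labels $a\ne b$.*

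**Contributions.** We begin with the cut problem.

**Theorem 4.** SemiFeas *reduces in time $\mathcal O(L\log L)$ to* Cut-SDP$_1$ *on simple unweighted graphs of maximum degree 4.*

For the bounded set $P_1=\{\mathbf X\in P\mid X_{jj}\le1 \text{ for all } j\}$, the reduction takes linear time and also transfers exact and approximate solutions.

**Theorem 5.** *In time $\mathcal O(L)$ one can construct a simple unweighted graph $G$ of maximum degree 4, a number $t\le\mathrm{SDP}_1(G)$, and a linear map $\Pi$ with the following properties.*

1. *$\Pi$ maps the Gram matrices with value $t$ in (3) onto $P_1$.*
2. *It maps every Gram matrix with value at most $t+\delta$ to a matrix $\mathbf X\succeq0$ with diagonal at most 1 and $|\langle\mathbf A_i,\mathbf X\rangle-b_i|=\mathcal O(c_iL^{5/2}\sqrt\delta)$. Here $c_i$ is the largest absolute value of an entry of $(\mathbf A_i,b_i)$.*

**Theorem 6.** *Given an instance of* SemiFeas *and $r\ge1$, one can construct in time polynomial in $L$ and $r$ a number $t$ and a simple unweighted graph $G$ with at most $L^{\mathcal O(1)}r^2$ vertices such that*
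$$P\ne\emptyset\ \Rightarrow\ \mathrm{SDP}_r(G)=t,\qquad\qquad P=\emptyset\ \Rightarrow\ \mathrm{SDP}_1(G)>t.$$

**Corollary 7.** Cut-SDP$_r$ *is SDP-complete for every $r$. Moreover, fix $0<\varepsilon<1/2$ and let $\beta$ be any function with $\mathrm{SDP}_1(G)\le\beta(G)\le\mathrm{SDP}_{\lceil N^{1/2-\varepsilon}\rceil}(G)$ for graphs with $N$ vertices. Then deciding $\beta(G)\le t$ is SDP-hard.*

*Proof.* Apply Theorem 6. For the second claim, take $r$ to be a large enough power of $L$, so that $r\ge\lceil N^{1/2-\varepsilon}\rceil$. $\square$

**Theorem 8.** Cut-SDP$_1$ *is SDP-complete on planar graphs of maximum degree 3 with weights in $\{1,12,15,20\}$.*

On these graphs the non-relaxed problem is solvable in polynomial time [6]. The remaining results classify general languages.

**Theorem 9.** *If the LP relaxation is not exact for $\Gamma^+$, then* MinSum$(\Gamma^+)$-SDP$_r$ *is SDP-complete for every $r\ge1$. For $r=1$, the reduction from* SemiFeas *takes time $\mathcal O(L\log L)$.*

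**Corollary 10.** *The conclusions of Theorem 9 hold for the Potts problem with 3 or more labels.*

*Proof.* Use large unary costs to restrict the objects of a triangle to the labels $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. The optimum is 2, while the LP value is at most $3/2$. $\square$

**Theorem 11.** *If the LP relaxation is not exact for $\Gamma$, then there is $r_0$ such that* MinSum$(\Gamma)$-SDP$_r$ *is SDP-complete for every $r\ge r_0$.*

If the LP relaxation is exact, all levels have the LP value and are computable in polynomial time.

We prove Theorems 4 and 5 in §4, Theorem 6 in §5, Theorem 8 in §6, and Theorems 9 and 11 in §7.

## 4 Encoding a Semidefinite Program

We use two intermediate forms. In both, the unknowns are unit vectors of arbitrary dimension.

A *vector system* consists of equations $\pm v_{i_1}\pm\dots\pm v_{i_k}=0$. A *Gram system* consists of *short equations*
$$\pm s_1\pm s_2\pm s_3\pm s_4=0,\tag{5}$$
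in which each $s_j$ is an inner product of two unknowns. Terms may repeat in both forms. The constant 1 is available as $v\cdot v$, and a free scalar in $[-1,1]$ is available as the inner product of two new vectors.

### 4.1 Elementary Constructions

**Clique** turns a vector system into a graph. For each unknown $v$, create a path whose vertices stand alternately for $v$ and $-v$. It has an initial vertex for $v$ and two more vertices per occurrence of $v$. For each equation with $k$ terms, create a new $k$-clique whose vertices stand for the signed terms. Join each clique vertex to an unused path vertex that stands for its negative.

The graph is simple, and its degree is at most 4 if always $k\le4$. Regard each edge outside the cliques as a 2-clique. The objective of (3) is then
$$t+\frac14\sum_Q\Big\|\sum_{i\in Q}v_i\Big\|^2,\qquad t=\sum_Q\frac{|Q|(|Q|-2)}4,\tag{6}$$
where $Q$ runs over all these cliques. So the objective is at least $t$, with equality exactly at the solutions of the vector system.

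**Equal**$(x,y;z,w)$ enforces $x\cdot y=z\cdot w$. It has four new vectors and the equations
$$x+y=p+q,\qquad p-q=p'-q',\qquad p'+q'=z+w.$$
Taking norms gives $x\cdot y=p\cdot q=p'\cdot q'=z\cdot w$. Conversely, let $x\cdot y=z\cdot w$. Take $d$ in a new orthogonal direction with $\|d\|^2=(1-x\cdot y)/2$, and put
$$p,q=\tfrac12(x+y)\pm d,\qquad p',q'=\tfrac12(z+w)\pm d.\tag{7}$$
These are unit vectors satisfying the equations. If $x,y,z,w$ are signs with $xy=zw$, then (7) with $d=(1-xy)/2$ gives a solution in signs.

**Add** enforces a short equation $\sum_{j=1}^4\epsilon_j\,x_j\cdot y_j=0$. It has new vectors $e,z_1,\dots,z_4$, the equation $z_1+z_2+z_3+z_4=0$, and Equal$(\epsilon_jx_j,y_j;e,z_j)$ for each $j$. The inner product of the equation with $e$ gives the short equation.

Conversely, every vertex of the polytope $\{\mathbf s\in[-1,1]^4\mid\sum_j s_j=0\}$ is a sign vector. Hence each point of it is the mean of a random sign vector $\boldsymbol\xi$ with zero sum. Take $e=1$ and $z_j=\xi_j$, with the inner product given by expectation.

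**Weigh** expresses an equation $\sum_{j=1}^da_js_j=0$, with non-zero integers $a_j$ and scalars $s_j\in[-1,1]$, by short equations. It is a version of the pairing scheme of Kyng and Zhang [9]. Note that $4s=0$ and $2s=\pm s'\pm s''$ are short equations.

Start with an empty pool. In round $k=0,1,\dots$, add $\operatorname{sign}(a_j)s_j$ to the pool for each $j$ such that bit $k$ of $|a_j|$ is set. Then pair up the pool, padding with a zero if needed, and replace each pair by a new scalar equal to its average. Stop when all bits are used and one scalar remains. If this takes $R$ rounds, the last scalar equals $2^{-R}\sum_j a_js_j$, and we require it to be zero. All averages lie in $[-1,1]$, so nothing else is enforced.

At most $d$ scalars survive each round, which gives $2^R\le4d\max_j|a_j|$. The number of averages is at most $R$ plus the number of set bits, so it is linear in the bit length of the equation. If each short equation holds up to an error $\eta$, each round increases the error by at most $\eta$. In that case
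$$\Big|\sum_j a_js_j\Big|=\mathcal O(R\,2^R\eta).\tag{8}$$

### 4.2 The Encoding Algorithm

A vector has length at most 1 if and only if it is the average of two unit vectors, possibly in a larger space. Thus $\mathbf X\succeq0$ has diagonal at most 1 if and only if
$$X_{jk}=\tfrac14(v_j+v_j')\cdot(v_k+v_k')\tag{9}$$
for some unit vectors $v_j,v_j'$. We encode $P_1$ in three steps.

1. Substitute (9) into the equations $\langle\mathbf A_i,\mathbf X\rangle=b_i$, multiply by 4, and apply Weigh. This gives a Gram system.
2. Replace each short equation by Add. This gives a vector system with four terms per equation.
3. Apply Clique to obtain $G$ and $t$.

The map $\Pi$ is (9), evaluated on the initial vertices of the paths. By §4.1, it has property 1 of Theorem 5.

### 4.3 Complexity and Accuracy of Encoding

Each step takes time $\mathcal O(L)$. Suppose that (6) is at most $t+\delta$. By the Cauchy–Schwarz inequality along the paths, the initial vertices satisfy each equation of the vector system up to $\eta=\mathcal O(\sqrt{L\delta})$. All vectors are unit, so each short equation holds up to $\mathcal O(\eta)$. Now (8) with $d,R=\mathcal O(L)$ gives property 2. This proves Theorem 5.

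To encode $P$ instead of $P_1$, we scale it down by repeated squaring. By Theorem 1 we can choose $q=\mathcal O(L\log L)$ such that $P$, if non-empty, contains a matrix with entries at most $2^{2^q}$. Consider the system
$$\langle\mathbf A_i,\mathbf X'\rangle=\tau_qb_i,\quad \mathbf X'\succeq0,\quad\tau_0=\tfrac12,\quad\begin{pmatrix}1&\tau_{k-1}\\ \tau_{k-1}&\tau_k\end{pmatrix}\succeq0\quad(k=1,\dots,q),$$
with all diagonal entries at most 1. Every solution has $\tau_q\ge2^{-2^q}>0$, and so $\mathbf X'/\tau_q\in P$. Conversely, if $P\ne\emptyset$, there is a solution with $\tau_k=2^{-2^k}$.

Regard all these matrices as diagonal blocks of one positive semidefinite matrix whose other entries are free. The system then has the form $P_1$ and size $\mathcal O(L\log L)$. Theorem 4 follows from Theorem 5.

## 5 Encoding for Many Levels at Once

To prove Theorem 6, we need solutions that extend to level $r$. The idea is that, by Theorem 2, a sum of $\mathcal O(r)$ signs can behave at level $r$ as an arbitrary *real* constant in $[-1,1]$. We use such sums to represent the coordinates of a solution.

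By §4, we may start from a Gram system with $n$ vectors and $m$ equations, where now $n,m=\mathcal O(L\log L)$. We may assume $r\ge2$. Put $M=4r+2$, and call $(i,j)$ *relevant* if $i=j$ or $v_i\cdot v_j$ occurs in an equation. Construct a vector system as follows.

1. Introduce a vector $e$ and vectors $x_{ikl}$ for $i,k\le n$ and $l\le M$.
2. For each relevant $(i,j)$ and all $k,l,l'$, introduce $y_{ijkll'}$ together with Equal$(x_{ikl},x_{jkl'};e,y_{ijkll'})$. Write $Y_{ij}$ for the formal sum $\sum_{k,l,l'}y_{ijkll'}$.
3. Impose $Y_{ii}=e$ for all $i$. Impose also every equation of the Gram system, with each $v_i\cdot v_j$ replaced by $Y_{ij}$.

Clique now gives a threshold $t$ and a graph $G$ with $\mathcal O((n+m)nr^2)$ vertices.

Suppose $\mathrm{SDP}_1(G)=t$, so that the vector system has a solution. The matrix
$$X_{ij}=\sum_k\Big(\sum_lx_{ikl}\Big)\cdot\Big(\sum_lx_{jkl}\Big)$$
is positive semidefinite. By step 2, $X_{ij}=e\cdot Y_{ij}$ for relevant pairs. By step 3, $\mathbf X$ has unit diagonal and solves the Gram system. Hence $P=\emptyset$ implies $\mathrm{SDP}_1(G)>t$.

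Conversely, let $v_1,\dots,v_n\in\mathbb R^n$ solve the Gram system. Their coordinates $v_{ik}$ lie in $[-1,1]$. Treat the $x_{ikl}$ as signs and put $T_{ik}=\sum_lx_{ikl}$. For each $(i,k)$, apply Theorem 2 with
$$z_l=(1+x_{ikl})/2,\qquad d=2r,\qquad\rho=(M+v_{ik})/2.$$
Let $\mathsf E$ be the tensor product of these $n^2$ functionals. It has two properties.

- We have $\mathsf E\,p^2\ge0$ for every polynomial $p$ of degree at most $2r$, because a tensor product of positive semidefinite forms is positive semidefinite.
- For every polynomial $\phi$ of degree at most $M$,
$$\mathsf E\,\phi\big((T_{ik})\big)=\phi\big((v_{ik})\big).\tag{10}$$
Indeed, summing the definition of $\mathsf B$ over all sets $S$ of size $j\le M$ gives $\mathsf B\binom{z_1+\dots+z_M}{j}=\binom\rho j$.

Set $e=1$ and $y_{ijkll'}=x_{ikl}x_{jkl'}$, and use the solution (7) in signs inside each Equal. Every vertex of $G$ thereby becomes a sign-valued function of at most two of the $x_{ikl}$. Functions in $\mathcal F_r$ become polynomials of degree at most $2r$, so $\mathsf E$ induces a functional for $G$ that satisfies (2a) and (2c). It also satisfies (2b), since a non-negative function of an edge is the square of an element of $\mathcal F_2$.

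Identity (6) holds in particular for signs. The clique sums that come from Equal and from single edges vanish identically. Since $Y_{ij}=\sum_kT_{ik}T_{jk}$, each clique sum from step 3 is a quadratic polynomial in the $T_{ik}$ that vanishes at $(v_{ik})$. By (10), its square has pseudoexpectation zero. Thus $\mathrm{SDP}_r(G)=t$, which proves Theorem 6.

## 6 Encoding by Right Triangles

The 4-cliques of §4 are unsuitable for planar graphs and for the Potts problem. We replace them by *triangle equations*
$$\pm3x\pm4y\pm5z=0\tag{11}$$
in unit vectors. Taking norms shows that (11) forces $x\perp y$. If $x\perp y$, then (11) just defines a unit vector $z$.

A system of triangle equations becomes a graph as in Clique. Each equation gets a triangle whose vertices $p,q,s$ stand for $\pm x,\pm y,\pm z$. The edges $pq$, $ps$, $qs$ have weights 12, 15, 20, so the triangle contributes $11+\frac14\|3p+4q+5s\|^2$ to (3). Hence the system is solvable if and only if $\mathrm{SDP}_1$ is at most 11 times the number of equations.

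The graph has maximum degree 3. If the incidence graph of unknowns and equations is planar, so is this graph, provided we attach the triangles to each path in the cyclic order of a planar drawing.

### 6.1 Elementary Constructions

The *value* of a pair $(x,y)$ is $x\cdot y$. Two pairs are *independent* if they span orthogonal subspaces, which four triangle equations can enforce.

- **Zero** enforces that a pair has value 0. This is one triangle equation.
- **Merge** turns independent pairs $(x,y)$ and $(a,b)$ into the pair $\big((3x+4a)/5,\ (\pm4y\pm3b)/5\big)$. Its value is $\frac{12}{25}(\pm x\cdot y\pm a\cdot b)$.
- **Copy** creates a new pair, independent of a given pair and of the same value. It merges the two pairs with opposite signs and applies Zero.

To encode a short equation, copy its four pairs and make the copies mutually independent. Merge them two by two with the appropriate signs, merge the two results, and apply Zero. Nothing else is enforced, because the copies can be placed in new orthogonal planes. With §4, this gives the following.

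**Lemma 12.** SemiFeas *reduces in time $\mathcal O(L\log L)$ to the solvability of a system of triangle equations.*

### 6.2 Planar Encoding

We draw a system from top to bottom, keeping a row of *wires*, each of which carries an unknown. The following moves keep the incidence graph planar:

- start a wire with a new unknown, end a wire, or split a wire into two adjacent ones;
- combine adjacent wires $x,y$ into one wire $z$ by (11);
- exchange adjacent wires $x,y$.

An exchange uses the equations $5z=3x+4y=3x+4y'=3x'+4y$, laid out as the usual three-gate crossover [13]. It outputs $y'=y$ and $x'=x$, but it also forces $x\perp y$. So only orthogonal vectors may cross, and the construction must respect this.

*Scalars.* Call a pair of adjacent wires a *ribbon*. Exchanging two adjacent ribbons enforces exactly their independence. Zero is a single move. To merge adjacent ribbons, first exchange them twice to enforce independence. Then pass from $x,y,a,b$ to $x,a,y,b$ and combine.

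To copy a ribbon $(x,y)$, split its wires and start new ones to get the row $x,x,y,y,b,a,a,b$. Two exchanges give
$$x,\ (x,y),\ (b,a),\ y,\ a,\ b.$$
Merge the bracketed ribbons with opposite signs, apply Zero, and end the result. The row $x,y,a,b$ remains, with $a\cdot b=x\cdot y$. Finally, a split wire is a ribbon of value 1.

We can thus impose any short equation on the values of a row of ribbons: copy the four ribbons, move the copies to the end of the row, and proceed as in §6.1. If each new ribbon is placed in a new orthogonal plane, all the forced orthogonalities hold. By Weigh, we can impose any rational linear equations on the values.

*Semidefiniteness.* Take a Gram system with $n$ vectors. For $i<j$, create ribbons with values $s_{ij}$ and $s'_{ij}$. Impose the equations of the system on the $s_{ij}$, with $s_{ii}=1$. Impose also $s'_{ij}=\gamma_{ij}s_{ij}$, for constants $\gamma_{ij}\in(0,1]$ specified below. Keep only the ribbons $R_{ij}$ that carry the $s'_{ij}$.

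It remains to enforce that $(s_{ij})$ is a Gram matrix. Start $n$ adjacent wires $v_1,\dots,v_n$. By exchanges, force the ribbons $R_{ij}$ to be mutually independent and orthogonal to all $v_k$. Now reverse the order of the $n$ wires by a fixed sequence of adjacent transpositions, in which every two wires meet once. When wires $i<j$ meet, do the following.

1. Bring $R_{ij}$ next to them. It crosses only wires orthogonal to it.
2. Merge the pair of wires $i,j$ with $R_{ij}$, with a minus sign on the ribbon. The two results become the new wires $i$ and $j$.
3. Exchange these two wires.

Just before this meeting, wire $i$ is a positive multiple of $v_i$ plus vectors from ribbons used earlier, and likewise wire $j$. No ribbon contributes to both. Their inner product is therefore $\gamma_{ij}\,v_i\cdot v_j$, where $\gamma_{ij}$ is a product of at most $2n$ factors $3/5$ or $4/5$ that is known in advance. This defines $\gamma_{ij}$.

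The orthogonality forced in step 3 says exactly that $\gamma_{ij}\,v_i\cdot v_j=s'_{ij}$, that is, $v_i\cdot v_j=s_{ij}$. So the planar system is solvable if and only if the Gram system is. The construction takes polynomial time, which proves Theorem 8.

## 7 Encoding with Arbitrary Cost Functions

### 7.1 Languages with Unary Costs

We use a graph on ordered pairs of distinct labels, as Kolmogorov and Živný do [8]. Write $(a,b)\sim(c,d)$ if some function $g$, obtained from a member of $\Gamma$ by fixing all arguments but two (taken in either order), satisfies
$$g(a,c)+g(b,d)<g(a,d)+g(b,c).\tag{12}$$
This relation is symmetric, and it is preserved when both pairs are reversed.

**Lemma 13.** *If the LP relaxation is not exact for $\Gamma^+$, then some pair $(a,b)$ is joined to $(b,a)$ by a walk.*

*Proof.* Otherwise, reversal matches each connected component with a different one. Choose one component from each matched couple. For each pair $(a,b)$ in a chosen component, let $a\sqcap b=b\sqcap a=a$ and $a\sqcup b=b\sqcup a=b$. Let both operations be idempotent.

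Any two chosen pairs $(a,b),(c,d)$ satisfy the non-strict form of (12) for every $g$, since otherwise $(a,b)\sim(d,c)$. Hence every cost function is submodular on each two-dimensional face of a box $\prod_i\{x_i,y_i\}$, and therefore on the whole box. By Theorem 3(a), the LP relaxation is exact. $\square$

Fix such a walk, of length $k$. By going back and forth we may assume $k\ge4$. For the Potts problem one can start from $(1,2)\sim(1,3)\sim(2,3)\sim(2,1)$, which mirrors the label swaps of [16]. For each pair $(c,d)$, fix a *spin* $\sigma_{cd}\colon K\to\{-1,1\}$ such that $\sigma_{cd}(c)=1$ and $\sigma_{dc}=-\sigma_{cd}$.

Each step of the walk gives a *link* between two objects. Apply the cost function from (12) to them, with new objects in the fixed positions. After scaling and adding unary costs, it equals $[\![s\ne s']\!]$ on the intended labels, where $s,s'$ are the spins of the two objects. Add unary penalties so that it is at least 1 on all other labelings. By (2b), the pseudoexpected cost of the link is at least $\mathsf E[\![s\ne s']\!]$.

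A *chain* from object $i$ to object $j$ consists of $k$ links that follow the walk through new objects. Its spins are
$$s_0=\sigma_{ab}(x_i),\quad s_1,\ \dots,\ s_{k-1},\quad s_k=-\sigma_{ab}(x_j).$$

*Levels $r\ge2$.* Take $G$ from Theorem 6 and replace each edge by a chain, obtaining an instance $I$. For any three spins, the function $q=[\![s\ne s']\!]+[\![s'\ne s'']\!]-[\![s\ne s'']\!]$ lies in $\mathcal F_2$ and equals $q^2/2$. So $\mathsf E\,q\ge0$, and a chain costs at least
$$\mathsf E[\![s_0\ne s_k]\!]=\mathsf E[\![\sigma_{ab}(x_i)=\sigma_{ab}(x_j)]\!].$$
This gives $\mathrm{SDP}_r(I)\ge\mathrm{SDP}_1(G)$. Using the intended labels with $s_0=\dots=s_{k-1}$ gives $\mathrm{SDP}_r(I)\le\mathrm{SDP}_r(G)$. Hardness follows from Theorem 6.

*Level 1.* The triangle inequality is now unavailable, so a chain does not simulate an edge. However, for any instance made of weighted links, $\mathrm{SDP}_1$ equals the minimum of
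$$\sum_{\text{links}}w\,\frac{1-u\cdot u'}2\tag{13}$$
over unit vectors assigned to the spins, with opposite spins of an object getting opposite vectors. This follows as in (3), because on the intended labels each object is a function of at most one spin.

Take the graph of the system from Lemma 12 and replace each edge by a chain. Outside the triangles, give all links weight 1. Such a chain costs zero exactly when its vectors coincide, and then its two end objects carry opposite vectors, as required.

For a triangle $p,q,s$, use chains from $p$ to $s$, from $s$ to $q$, and from $q$ to $p$. After negating the vectors of the second chain, the three chains form a sequence
$$u_0=p,\ \dots,\ u_k=-s,\ \dots,\ u_{2k}=q,\ \dots,\ u_{3k}=-p.$$
Divide a half circle at the angles $\arccos\frac35$ and $\frac\pi2$, and divide each of the three arcs into $k$ parts. Rational points are dense on the circle, so we can choose the parts $\varphi_1,\dots,\varphi_{3k}\in(0,\frac12]$ with rational sines and cosines. Give the $i$-th link the weight $2/\sin\varphi_i$.

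For $0<\varphi\le\frac12$ and $0\le\theta\le\pi$ we have
$$\cos\varphi-\cos\theta\ge(\theta-\varphi)\sin\varphi,\tag{14}$$
with equality only at $\theta=\varphi$. On $[0,\frac\pi2]$ this is strict concavity of the cosine. On $[\frac\pi2,\pi]$ the difference of the two sides is concave and is positive at both ends.

Let $\theta_i$ be the angle between $u_{i-1}$ and $u_i$. Since $u_{3k}=-u_0$, we have $\sum_i\theta_i\ge\pi=\sum_i\varphi_i$, a cycle inequality familiar from matrix completion [1]. By (14), the cost of the triangle satisfies
$$\sum_i\frac{1-\cos\theta_i}{\sin\varphi_i}\ \ge\ \sum_i\frac{1-\cos\varphi_i}{\sin\varphi_i}=:C,$$
with equality if and only if $\theta_i=\varphi_i$ for all $i$. In that case the $u_i$ form a path of length $\pi$ between antipodes, so they lie on a half great circle. This gives $3p+4q+5s=0$. Conversely, every solution of this equation extends to such a path.

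Hence $\mathrm{SDP}_1$ is at most $C$ times the number of triangles if and only if the system is solvable. The weights and $C$ are rational constants that depend only on $\Gamma$, so the reduction takes time $\mathcal O(L\log L)$. This proves Theorem 9.

### 7.2 Languages without Unary Costs

We first pass to a core. The argument is standard [22], and we include it to check that it preserves the relaxations.

Let $\mathbf D$ have rows indexed by pairs $(f,\mathbf x)$, columns indexed by maps $\pi\colon K\to K$, and entries $f(\pi\circ\mathbf x)-f(\mathbf x)$. By Tucker's theorem of the alternative [24], there are rational $\mathbf y,\omega\ge0$ with
$$\mathbf D\omega\le0,\qquad\mathbf D^\top\mathbf y\ge0,\qquad\omega+\mathbf D^\top\mathbf y>0.$$
The column of the identity is zero, so $\omega\ne0$. After normalization, $\omega$ satisfies (4).

Consider an optimal solution of (1), of its LP relaxation, or of any level. Relabeling it by a map $\pi$ keeps it feasible. By (4), and (2b) in the case of a level, the $\omega$-average of the relabeled costs is at most the optimum. So every $\pi$ in the support of $\omega$ preserves optimality. If such a $\pi$ is not a permutation, we can restrict the labels to $\pi(K)$ without changing any of these optimal values.

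Repeating this, we may assume that the support $\Omega$ of $\omega$ consists of permutations. Then $\Gamma$ is a core, because any distribution satisfying (4) is supported on the zeros of $\mathbf D^\top\mathbf y$, which lie in $\Omega$.

Every $\pi\in\Omega$ preserves every $f\in\Gamma$. Indeed, consider an orbit of tuples under the group generated by $\Omega$. By (4), the minimizers of $f$ on this orbit are closed under $\Omega$, so they fill the orbit.

Introduce reference objects $\mathbf c=(c_k)_{k\in K}$, and read their labeling as a map $K\to K$. The function $F(\mathbf c)=(\mathbf D^\top\mathbf y)_{\mathbf c}$ is, up to a constant, the objective of an instance over $\Gamma$. It is non-negative, zero at the identity, and positive outside $\Omega$. We ignore additive constants from now on, since they only shift the threshold.

Take $h,a,b$ from Theorem 3(b), normalized so that $\min h=0$ and $h(a,a)+h(b,b)=1$. For a large constant $W$, the function
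$$\min_{x',y'}\ \big(h(x,y)+h(x',y')+W\,h(x,x')+W\,h(y,y')\big)$$
equals $[\![x=y]\!]$ on $\{a,b\}^2$ and is at least 1 elsewhere. Write it out as an instance with auxiliary objects $\mathbf w$. Replace each fixed label $k$ by the object $c_k$, and add $W'F(\mathbf c)$ for a large constant $W'$. Call the resulting objective $\Psi$.

Let $\sigma(x,\mathbf c)$ be $1$ if $x=c_a$ and $-1$ otherwise. Then
$$\Psi(x,y,\mathbf c,\mathbf w)\ \ge\ [\![\sigma(x,\mathbf c)=\sigma(y,\mathbf c)]\!]\tag{15}$$
for all labelings. For $\mathbf c\in\Omega$ this follows by applying $\mathbf c^{-1}$ to all labels. For other $\mathbf c$ it follows from the choice of $W'$. If $\mathbf c$ is the identity and $x,y\in\{a,b\}$, some $\mathbf w$ attains equality.

Let $r_0$ be the number of objects in $\Psi$, and let $r\ge r_0$. Take $G$ from Theorem 6 for level $2r$. Form an instance $I$ by placing a copy of $\Psi$ on each edge, with $\mathbf c$ shared by all copies.

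The difference of the two sides of (15) is a non-negative function of at most $r$ objects, so it is the square of an element of $\mathcal F_r$. Also, the functions $\sigma(x_i,\mathbf c)$ lie in $\mathcal F_r$, so the pseudoexpectations of their products form a Gram matrix of unit vectors. Therefore $\mathrm{SDP}_r(I)\ge\mathrm{SDP}_1(G)$.

In the other direction, fix $\mathbf c$ to the identity, encode the signs by $a$ and $b$, and choose each $\mathbf w$ to attain equality in (15). Every object, and every scope, of $I$ then depends on at most the two ends of one edge of $G$. A pseudoexpectation of level $2r$ for $G$ thus induces one of level $r$ for $I$ with the same cost. Altogether,
$$\mathrm{SDP}_1(G)\le\mathrm{SDP}_r(I)\le\mathrm{SDP}_{2r}(G),$$
and Theorem 11 follows from Theorem 6.

## 8 Conclusion

For finite-valued min-sum problems with arbitrary unary costs, each level of the Lasserre hierarchy is either unnecessary, because the LP relaxation is exact, or as hard as semidefinite programming itself. The easy LP relaxation of the pairwise problem with 2 labels has no semidefinite counterpart.

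In particular, a polynomial-time algorithm that compares the Goemans–Williamson bound with a rational number, even on planar graphs, would place semidefinite feasibility in P. By Theorem 5, a faster high-accuracy solver for sparse unweighted max-cut relaxations would also be a faster solver for all bounded sparse SDPs. This does not conflict with nearly linear-time methods such as [12], whose running time is polynomial in the inverse accuracy.

Two questions remain open. Without unary costs, we have not classified the finitely many levels below $r_0$. We also do not know whether the reduction of Theorem 6 can be made nearly linear for fixed $r$.
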